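\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\DeclareMathOperator{\vcdim}{VCdim}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\bits}{\{0,1\}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The VC dimension of every decision tree structure,\\ up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees are among the oldest classifiers, yet on real-valued features the stump is the only structure whose VC dimension is known precisely. For $N$ internal nodes and $\ell$ features, Leboeuf, LeBlanc and Marchand proved the upper bound $O(N\log(N\ell))$. We show that every fixed structure has VC dimension
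\[
N\log_2\ell+\left(N-\tfrac12\right)\log_2\log_2\ell+O(1).
\]
The additive constant is $O(N\log 2N)$. The error is also $O(\log\log\log\log\ell)$ per node, however large the tree. The main contribution is the lower bound, which exceeds the combined VC dimensions of $N$ stumps by about $\frac{N-1}{2}\log_2\log_2\ell$. To obtain it, we treat the nodes as the senders of a multiple-access channel, realize a constant fraction of all labelings with random features, and then repair the missing labelings. The same formula holds for forests, boosted stumps and conjunctions with $N$ rules in total. For oblivious trees with $N\ge2$ rules, the coefficient $N-\frac12$ becomes $N$.
\end{abstract}

\section{Introduction}

Generalization bounds for a decision tree, and the pruning algorithms built on them, need an estimate of the capacity of its structure. \citet{llm20} supplied such estimates for $\ell$ real-valued features. They proved that the VC dimension of a stump is the largest $d$ with $\binom{d}{\floor{d/2}}\le2\ell$, which is $\log_2\ell+\frac12\log_2\log_2\ell+O(1)$. For a structure with $N$ internal nodes, they obtained $O(N\log(N\ell))$, without a matching lower bound. Our goal is to determine how far this second result can be improved, and to bring it within an additive constant of the truth.

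At this precision, the question is how much information a threshold can carry. The choice of a feature is worth at most $\log_2\ell$ bits. On $m\approx\log_2\ell$ examples, the choice of a threshold could be worth another $\log_2 m$ bits. A stump collects only half of them: most labelings have $m/2\pm O(\sqrt m)$ positive examples, so only about $\sqrt m$ threshold positions are useful. If one shatters a sample by making each node responsible for its own examples, then every node suffers this loss.

We show that a tree of any shape can suffer the loss \emph{only once}. For this, all the nodes must act on the same examples, so that moving one threshold can be compensated by moving another. We introduce \emph{designs} to describe such samples. We prove that a random design of nearly minimal cost realizes a constant fraction of the labelings, and we then complete it so that it realizes all of them. A counting argument gives the matching upper bound. Finally, we apply the method to other combinations of threshold rules and to a problem on set systems.

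\section{Related Work}

For binary features, \citet{mansour} stated bounds of $\Omega(N)$ and $O(N\log\ell)$, and \citet{aslan} computed the VC dimension of small trees by exhaustive search. For real-valued features, \citet{gey} treated one-sided cuts exactly, and \citet{llm20} treated stumps exactly.

For larger trees, the upper bound $O(N\log(N\ell))$ is unchanged in \citet{llm22}, and it is still the one used in recent work on online trees \citep{online}. The available lower bound is the recursion of \citet{yildiz}. As applied by \citet{llm20}, it counts the VC dimension of a stump for each node whose two children are leaves, and one example for each remaining leaf. On a path, this gives only about $\log_2\ell+N$. We know of no earlier determination of the second-order term for any tree with more than one node.

Our proof borrows two ideas from coding theory. Random codebooks whose rates satisfy one entropy constraint for each subset of senders are the basis of resolvability for the multiple-access channel \citep{steinberg,frey}. Results of that kind allow some slack in the total rate. Here the total number of codewords must be correct up to a constant factor, and the strongly correlated codewords obtained by moving a threshold must count in full. Our completion step adapts the semi-direct sum by which \citet{cek} remove a logarithmic factor from random covering codes. The upper bounds extend the count of balanced labelings that underlies the results of \citet{gey} and \citet{llm20}.

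\section{Definitions and notation}

We write $[N]=\{1,\dots,N\}$, and $\log$ is in base $2$. Examples are vectors $\mathbf{x}\in\mathbb{R}^\ell$ with $\ell\ge2$, and labels are in $\bits$. We set
\[
\lambda=\log\ell,\qquad V(N,\ell)=N\lambda+\left(N-\tfrac12\right)\log\lambda .
\]
The constants in $O(\cdot)$ are universal, and those in $O_N(\cdot)$ depend only on $N$. A class \emph{shatters} a sample if it realizes all its labelings, and its \emph{VC dimension} is the largest size of a shattered sample.

\begin{definition}[Rules and tree classes]
A \emph{rule} is a function $\ind{x^i>\theta}$ or $\ind{x^i\le\theta}$, with $i\in[\ell]$ and $\theta\in\mathbb{R}$. The choice between the two forms is its \emph{sign}. A \emph{tree class} $T$ is given by a fixed binary tree with $N\ge1$ internal nodes, called \emph{nodes}, and $N+1$ leaves. A member of $T$ assigns a rule to each node and a label to each leaf. An example starts at the root, moves left when the rule outputs $0$ and right otherwise, and receives the label of the leaf it reaches.
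\end{definition}

\begin{definition}[Combinations of rules]
For $g:\bits^N\to\bits$, let $\C_g$ be the class of all functions $g(\phi_1,\dots,\phi_N)$, where $\phi_1,\dots,\phi_N$ are rules. We say that $g$ is \emph{unate} in a bit if it is nondecreasing in that bit, or nonincreasing in that bit.
\end{definition}

We number the leaves of $T$ as $0,\dots,N$ from left to right, and node $j$ is the last common ancestor of leaves $j-1$ and $j$. Give leaf $i$ the label $i\bmod2$. The output of the tree is then a function $g_T$ of the $N$ bits computed at its nodes, and $\C_{g_T}\subseteq T$. The function $g_T$ depends on every bit, since bit $j$ can decide between leaves $j-1$ and $j$.

\section{Designs as a framework}

It is convenient to build a sample one feature at a time, reserving each feature for one of the $N$ rules. Fix $g:\bits^N\to\bits$.

\begin{definition}[Design]
A \emph{column} on a finite set $E$ of points is a vector $u\in[0,1]^E$. A \emph{design} on $E$ consists of $N$ non-empty finite lists of columns $F_1,\dots,F_N$, called \emph{pools}. A \emph{setting} selects a column $u_j$ of $F_j$ and a threshold $\theta_j\in(0,1)$ for each $j$. It \emph{realizes} the labeling
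\[
v\mapsto g\big(\ind{u_1(v)>\theta_1},\dots,\ind{u_N(v)>\theta_N}\big).
\]
The design is \emph{complete} if every labeling of $E$ is realized by some setting. Its \emph{size} is $\sum_j|F_j|$ and its \emph{cost} is $\prod_j|F_j|$.
\end{definition}

Reading the columns as features, a complete design of size at most $\ell$ on $m$ points shows that $\vcdim\C_g\ge m$.

To describe what a random design does at a single point, let $U$ be uniform on $[0,1]^N$. For $\theta\in(0,1)^N$, put
\[
X^\theta_j=\ind{U_j>\theta_j},\qquad Y^\theta=g(X^\theta).
\]
We need thresholds at which the output is balanced and the rules interact.

\begin{definition}[Linked function]\label{def:linked}
Let $N\ge2$ and $0<\gamma\le1/N$. The function $g$ is \emph{$\gamma$-linked} if there is $\theta^*\in[\gamma,1-\gamma]^N$ such that $\Pr(Y^{\theta^*}=1)=\frac12$ and the following graph on $[N]$ is connected. Two indices $j,k$ are adjacent if, with probability at least $\gamma$, fixing every other bit $i$ to $X^{\theta^*}_i$ leaves a function that depends on both bit $j$ and bit $k$.
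\end{definition}

\begin{proposition}[Realizing a constant fraction]\label{prop:partial}
If $g$ is $\gamma$-linked and $M\ge\gamma^{-100}$, then some design on $M$ points has cost at most $\gamma^{-32N}\,2^M/M^{N-1/2}$ and realizes at least $2^M/40$ labelings.
\end{proposition}

The proof, in Appendix~\ref{app:partial}, is a truncated second-moment argument. The saving of $M^{N-1/2}$ in the cost is the order of the number of distinguishable threshold vectors that keep the output nearly balanced.

Shattering requires every labeling. Reaching the last ones by a union bound would multiply the cost by about $M$, which would change the second-order term. The next proposition avoids this loss.

\begin{proposition}[Completion]\label{prop:complete}
Let $g$ depend on all its $N\ge2$ bits, let $0\le\kappa\le N$ and let $A\ge N$. Suppose that for every $M\ge A$, some design on $M$ points has cost at most $A^N2^M/M^\kappa$ and realizes at least $2^M/40$ labelings. Then:
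\begin{enumerate}
\item For every $m\ge1$, there is a complete design on $m$ points of size at most $A^{32}(2^m/m^\kappa)^{1/N}$.
\item If $1\le m\le N\lambda+\kappa\log\lambda-32N\log A$, there is a complete design on $m$ points of size at most $\ell$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:complete}. It tries partial designs on a sequence of small blocks of points. Labelings on which many blocks fail are rare enough to be listed explicitly on those blocks.

\section{Analysis of decision trees}

We first determine the VC dimension of tree classes, and then turn to other functions $g$.

\subsection{The class of trees with a fixed structure}

\begin{theorem}[VC dimension of decision trees]\label{thm:trees}
There is a universal constant $C$ such that every tree class $T$ with $N$ nodes on $\ell\ge2$ real-valued features satisfies
\[
V(N,\ell)-CN\log\big(2+\min\{N,\log\log\ell\}\big)\;\le\;\vcdim T\;\le\;V(N,\ell)+11N .
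\]
\end{theorem}

The proof is in Appendix~\ref{app:trees}. For small $N$, the lower bound applies the two propositions to $g_T$. Larger trees are cut into pieces of about $\log\log\ell$ nodes, which share the same features.

For a fixed structure, the theorem locates the VC dimension in an interval whose length does not depend on $\ell$. In particular, the VC dimensions of a path and of a balanced tree with $N$ nodes stay within a bounded distance as $\ell$ grows. In the language of \citet{llm20}, the least number of features with which $T$ realizes every $2$-partition of some $m$ examples is
\[
\Theta_N\big(2^{m/N}\big/m^{1-1/(2N)}\big).
\]
For $N=1$, this is the order of their exact value $\ceil{\frac12\binom{m}{\floor{m/2}}}$.

\medskip\noindent\textbf{Remark.}
Our constant $C$ is large and has not been optimized, so the lower bound is informative only for very large $\ell$. For every $\ell$, cutting the tree into single nodes gives $\vcdim T\ge Nd_1$, where $d_1$ is the largest $d$ with $\binom{d}{\floor{d/2}}\le\ell$ (Appendix~\ref{app:glue}). For the complete tree with $7$ nodes and $\ell=10$, this raises the lower bound reported by \citet{llm20} from $24$ to $35$. However, $Nd_1=N\lambda+\frac N2\log\lambda+O(N)$, so this simple construction misses the true value by about $\frac{N-1}2\log\log\ell$.

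\subsection{Extension to general combinations of rules}

The next theorem shows that the lower bound holds for any way of combining the rules, and that the term $-\frac12\log\log\ell$ comes from monotonicity.

\begin{theorem}[VC dimension of combinations of rules]\label{thm:general}
Let $N\ge2$, let $\mathcal G$ be a set of functions $\bits^N\to\bits$, at least one of which depends on all $N$ bits, and let $\C=\bigcup_{g\in\mathcal G}\C_g$. Then
\[
V(N,\ell)-O_N(1)\;\le\;\vcdim\C\;\le\;N\log\ell+N\log\log\ell+O_N(1).
\]
The lower bound is attained up to $O_N(1)$ if every $g\in\mathcal G$ is unate in at least one bit. The upper bound is attained up to $O_N(1)$ if $\mathcal G$ contains the parity of the $N$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:general}. A \emph{forest} consists of trees of fixed structures with real values at the leaves, and it predicts $1$ when the sum of their outputs is positive. A weighted vote of stumps is an example. In an \emph{oblivious tree} of depth $N$, as we use the term, the nodes of each level share one rule and the $2^N$ leaf labels are free.

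\begin{corollary}[Forests, conjunctions and oblivious trees]
Let $N\ge2$. Every forest with $N$ nodes in total has VC dimension $V(N,\ell)+O_N(1)$, and so does the class of conjunctions of $N$ rules. Oblivious trees of depth $N$ have VC dimension $N\log\ell+N\log\log\ell+O_N(1)$.
\end{corollary}

\begin{proof}
Each choice of leaf values in a forest defines a function $g$. It is unate in the bit of any node whose children are both leaves, because raising this bit changes the sum either by $0$ or by the difference of the two leaf values. Alternating leaf values $0,1$ give the disjunction of the functions $g_T$ of the trees, which depends on all bits. A conjunction is unate and depends on all bits. For oblivious trees, $\mathcal G$ contains every function.
\end{proof}

A family of subsets of $[m]$ is a \emph{$k$-base} if every subset of $[m]$ is a union of at most $k$ of its members. The standard example, studied by Erd\H{o}s for $k=2$ and by \citet{fls} in general (see also \citealp{es}), is the union of the power sets of $k$ nearly equal blocks. By counting, its cardinality is optimal up to a factor depending on $k$. Its \emph{width}, the size of its largest antichain, is $\Theta_k(2^{m/k}/\sqrt m)$. This turns out to be a power of $m$ away from optimal.

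\begin{corollary}[Narrowest $k$-bases]
For $k\ge2$, the minimum width of a $k$-base of $[m]$ is $\Theta_k\big(2^{m/k}/m^{1-1/(2k)}\big)$.
\end{corollary}

\begin{proof}
The disjunction of $k$ bits is linked (Appendix~\ref{app:general}), so Propositions~\ref{prop:partial} and~\ref{prop:complete} give it a complete design whose size has the stated order. The sets $\{v:u(v)>\theta\}$ form one chain for each column $u$, and together they form a $k$-base.

Conversely, by Dilworth's theorem, a $k$-base of width $W$ is a union of $W$ chains. Add the empty set to each chain. Once $k-1$ sets and the chain of the last set are chosen, the possible unions are nested, so at most one has size $\floor{m/2}$. Hence $\binom{m}{\floor{m/2}}\le W^k(m+1)^{k-1}$.
\end{proof}

\section{Conclusion}

By letting all the nodes of a tree act on common examples, we have shown that every fixed structure has VC dimension $N\log\ell+(N-\frac12)\log\log\ell+O(1)$. The bound $O(N\log(N\ell))$ can therefore be lowered to $V(N,\ell)+11N$. For a fixed tree, it cannot be lowered further by more than a constant.

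One gap remains when $N$ and $\ell$ grow together, where our bounds differ by $O(\log\log\log\log\ell)$ per node. We do not know whether $\vcdim T=V(N,\ell)+O(N)$ for all structures.

\section*{Broader Impact}

This work is theoretical. It concerns worst-case samples with many features, and it does not predict the behavior of a tree on any particular dataset.

\appendix

\section{Proof of Proposition~\ref{prop:partial}}\label{app:partial}

The proof has four parts: 1) a criterion for realizing many labelings, 2) the choice of the pool sizes, 3) the choice of the thresholds, and 4) the analysis of the random design.

Take $\theta^*$ from Definition~\ref{def:linked}, and note that $\gamma\le\frac12$. Put
\[
\eta=\gamma^8,\qquad w=\gamma^{25},\qquad \delta=2\gamma^{-4}/M .
\]
Since $M\ge2^{100}$, $N\le M^{0.01}$ and $\eta\ge M^{-0.08}$, we have
\begin{equation}\label{eq:large}
2^{\eta M}\ge NM,\qquad 2^Ne^{-\eta^2M/96}\le\tfrac12,\qquad e\,(2M)^N2^{-\eta M/2}\le\tfrac12 .
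\end{equation}
A set $D\subseteq[N]$ is \emph{proper} if $D\ne\varnothing$ and $D\ne[N]$. We write $\bar D=[N]\setminus D$, and $r(D)=\sum_{j\in D}r_j$ for a vector $r$.

\subsection{A collision criterion}

\begin{lemma}\label{lem:collision}
Consider a design on $M$ points with random columns and a fixed list of $P\ge2^M$ settings, where setting $a$ realizes the random labeling $y^a$. Suppose that to each setting $a$ is attached an event ``$a$ is good'' of probability at least $\frac12$, and that for every $a$,
\[
\sum_{a'}\Pr\big(a'\text{ is good and }y^{a'}=y^a\big)\le10 .
\]
Then some outcome of the design realizes at least $2^M/40$ labelings.
\end{lemma}

\begin{proof}
Let $G$ count the good settings, $R$ the distinct labelings they realize, and $Q$ the ordered pairs of good settings, possibly equal, with the same labeling. By Cauchy--Schwarz, $G\le\sqrt{RQ}$, and then $(\E G)^2\le\E R\cdot\E Q$. Hence $\E R\ge(P/2)^2/(10P)=P/40$.
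\end{proof}

\subsection{The rates of the pools}

Pool $j$ will have roughly $2^{r_jM}$ columns. Let $\rho_\theta(D)=\Ent(Y^\theta\mid X^\theta_{\bar D})$, where $\Ent$ denotes entropy in bits.

\begin{lemma}\label{lem:rates}
There are $r_1,\dots,r_N\ge\eta$ with sum $1$ such that $\rho_\theta(D)\ge r(D)+\frac34\eta$ for every proper $D$ and every $\theta$ with $\|\theta-\theta^*\|_\infty\le w$.
\end{lemma}

\begin{proof}
Write $X,Y,\rho$ for the quantities at $\theta^*$. We have $\rho(\varnothing)=0$ and $\rho([N])=1$. The function $\rho$ is submodular, because $\rho(D)=\Ent(Y,X_{\bar D})-\sum_{i\notin D}\Ent(X_i)$ and joint entropy is submodular.

\textbf{Step 1.} Let $j,k$ be adjacent, and let $Z$ be the vector of the other bits. Since the bits are independent and determine $Y$,
\[
\rho(\{j\})+\rho(\{k\})-\rho(\{j,k\})=\mathrm{I}(X_j;X_k\mid Y,Z),
\]
where $\mathrm{I}$ denotes mutual information. Fix a value $z$ of $Z$ for which $g$ depends on both remaining bits. Some output $y$ is then taken at two opposite corners of $\bits^2$, and is not taken at a third corner. Each corner has probability at least $\gamma^2$. Thus $\Pr(Y=y\mid Z=z)\ge\gamma^2$, and given $(Y,Z)=(y,z)$, each of $X_j,X_k$ takes each value with probability at least $\gamma^2$.

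The third corner therefore has probability $0$ under the conditional joint law, and at least $\gamma^4$ under the product of its marginals. The relative entropy between these laws is at least $-\log(1-\gamma^4)\ge\gamma^4$. Such values $z$ have total probability at least $\gamma$, so
\begin{equation}\label{eq:gap}
\rho(\{j\})+\rho(\{k\})-\rho(\{j,k\})\ge\gamma^7 .
\end{equation}

\textbf{Step 2.} We average $N$ of the greedy vectors of \citet{edmonds}. For each $k$, fix an ordering of $[N]$ that begins with $k$, and set $r^k_i=\rho(B_i\cup\{i\})-\rho(B_i)$, where $B_i$ is the set of predecessors of $i$. Then $r^k([N])=1$ and $r^k_k=\rho(\{k\})$. For any $D$ and $i\in D$, submodularity gives $r^k_i\le\rho((B_i\cap D)\cup\{i\})-\rho(B_i\cap D)$. Summing over $i\in D$ yields $r^k(D)\le\rho(D)$.

If $D$ is proper, connectivity provides adjacent indices $j\in D$ and $k\notin D$. For this $k$, submodularity and \eqref{eq:gap} give
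\[
r^k(D)\le\rho(D\cup\{k\})-\rho(\{k\})\le\rho(D)+\rho(\{j,k\})-\rho(\{j\})-\rho(\{k\})\le\rho(D)-\gamma^7 .
\]
Hence $r=\frac1N\sum_kr^k$ satisfies $r(D)\le\rho(D)-\eta$ for every proper $D$. Taking $D=[N]\setminus\{j\}$ and using $\rho\le1$ shows that $r_j\ge\eta$.

\textbf{Step 3.} Passing from $\theta^*$ to $\theta$ changes the law of $X_{\bar D}$ by at most $Nw\le\gamma^{24}$ in total variation. It also changes each $\Pr(Y=1\mid X_{\bar D}=x)$ by at most $\gamma^{24}$. The binary entropy function satisfies $|h(p)-h(p')|\le h(|p-p'|)\le2\sqrt{|p-p'|}$. Therefore $|\rho_\theta(D)-\rho(D)|\le\gamma^{24}+2\gamma^{12}\le\eta/4$.
\end{proof}

\subsection{The thresholds}

Let $\beta(\theta)=2\Pr(Y^\theta=1)-1$ be the bias of the output.

\begin{lemma}\label{lem:grid}
There is a set $\Theta\subseteq\theta^*+[-w,w]^N$ with $\gamma^{31N}M^{N-1/2}\le|\Theta|\le M^N$ such that every $\theta\in\Theta$ satisfies
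\[
|\beta(\theta)|\le M^{-1/2}\qquad\text{and}\qquad\sum_{\theta'\in\Theta}\Pr\big(Y^\theta=Y^{\theta'}\big)^M\le2 .
\]
Here $Y^\theta$ and $Y^{\theta'}$ are computed from the same vector $U$.
\end{lemma}

\begin{proof}
Let $n=\floor{w/\delta}\ge\gamma^{31}M$ and $n_0=\floor{1/(2\delta\sqrt M)}\ge\gamma^7\sqrt M$, and note that $n_0\le n$. Let $\Theta$ consist of the points of the grid $\theta^*+\delta\{-n,\dots,n\}^N$ at which $|\beta|\le M^{-1/2}$. Clearly $|\Theta|\le(2n+1)^N\le M^N$.

The function $\beta$ is affine in each coordinate, with slope at most $2$ in absolute value. For $z\in[n]^N$, its average over the corners $\theta^*+\delta(\pm z_1,\dots,\pm z_N)$ is therefore $\beta(\theta^*)=0$. By continuity, $\beta$ vanishes somewhere on an edge of the box with these corners. The grid line containing this edge determines all coordinates of $z$ but one, so it arises from at most $n$ vectors $z$.

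Thus at least $n^{N-1}$ grid lines contain a zero of $\beta$ within the range of the grid, and at least $n^{N-1}/N$ of them are parallel. Each of these lines has at least $n_0$ grid points within distance $\delta n_0$ of its zero, and such points belong to $\Theta$. Hence $|\Theta|\ge n^{N-1}n_0/N\ge\gamma^{31N}M^{N-1/2}$.

For the last claim, fix $j$. It has a neighbor $k$, and $X^{\theta^*}_k$ takes each value with probability at least $\gamma$. So with probability at least $\gamma^2$, flipping bit $j$ of $X^{\theta^*}$ changes $g$. Except with probability $2Nw\le\gamma^2/2$, the vectors $X^\theta$, $X^{\theta'}$ and $X^{\theta^*}$ agree outside coordinate $j$. Neither event involves $U_j$, so
\[
\Pr(Y^\theta\ne Y^{\theta'})\ge\tfrac12\gamma^2|\theta_j-\theta'_j| .
\]
Writing $\theta'=\theta+\delta z$, we obtain $\Pr(Y^\theta=Y^{\theta'})^M\le e^{-\gamma^{-2}\|z\|_\infty}\le e^{-N\|z\|_1}$. Finally, for $N\ge2$,
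\begin{equation}\label{eq:lattice}
\sum_{z\in\mathbb Z^N}e^{-N\|z\|_1}=\Big(1+\frac2{e^N-1}\Big)^N\le2 ,
\end{equation}
which proves the claim.
\end{proof}

\subsection{The random design}

Give pool $j$ a total of $q_j=\ceil{2^{r_jM}|\Theta|^{-1/N}}$ columns, with all entries independent and uniform on $[0,1]$. By \eqref{eq:large}, the number inside the ceiling is at least $N$, so rounding multiplies it by at most $1+1/N$. We use all settings whose threshold vector lies in $\Theta$, and let $P=|\Theta|\prod_jq_j$ be their number. Then
\begin{equation}\label{eq:counts}
2^M\le P\le e\,2^M,\qquad\prod_{j\in D}q_j\le e\,2^{Mr(D)}\quad\text{for all }D .
\end{equation}
The cost is at most $e\,2^M/|\Theta|\le\gamma^{-32N}2^M/M^{N-1/2}$, as required. It remains to verify the hypotheses of Lemma~\ref{lem:collision}.

\textbf{Good settings.} Let $p_{\theta,D}(y\mid x)=\Pr(Y^\theta=y\mid X^\theta_{\bar D}=x)$. For a setting $a$ with thresholds $\theta$, let $x^a(v)\in\bits^N$ be its bits at the point $v$. Call $a$ \emph{good} if, for every proper $D$,
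\begin{equation}\label{eq:good}
\prod_vp_{\theta,D}\big(y^a(v)\mid x^a_{\bar D}(v)\big)\le2^{-M(r(D)+\eta/2)} .
\end{equation}
The negative logarithm of the left side is a sum of $M$ independent copies of a variable $W\ge0$. Its mean is $\mu=\rho_\theta(D)\ge r(D)+\frac34\eta$, and $\E W^2\le2\max_{0<p\le1}p\log^2p\le3$. For $s\ge0$, we have $\E e^{-sW}\le1-s\mu+\frac32s^2\le e^{-s\mu+3s^2/2}$. Markov's inequality with $s=\eta/12$ shows that \eqref{eq:good} fails with probability at most $e^{-\eta^2M/96}$. By \eqref{eq:large}, $a$ is good with probability at least $\frac12$.

\textbf{Collisions.} Fix $a$, with thresholds $\theta$. Group the settings $a'$, with thresholds $\theta'$, by the set $D$ of pools in which $a$ and $a'$ select different columns.

If $D=\varnothing$, these settings contribute at most $2$ in total, by Lemma~\ref{lem:grid}.

If $D=[N]$, the labelings $y^a$ and $y^{a'}$ are independent. They agree at each point with probability $\frac12(1+\beta(\theta)\beta(\theta'))\le\frac12(1+1/M)$. These settings contribute at most $P\cdot e\,2^{-M}\le e^2$.

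If $D$ is proper, condition on the columns of $a$. This fixes $y^a$ and $x^{a'}_{\bar D}$, while the other columns of $a'$ remain independent and uniform. The conditional probability that $y^{a'}=y^a$ is
\[
\prod_vp_{\theta',D}\big(y^a(v)\mid x^{a'}_{\bar D}(v)\big).
\]
If this product exceeds the right side of \eqref{eq:good}, then $y^{a'}=y^a$ implies that $a'$ is not good. In either case, the probability that $a'$ is good and $y^{a'}=y^a$ is at most $2^{-M(r(D)+\eta/2)}$. By \eqref{eq:counts}, there are at most $M^Ne\,2^{Mr(D)}$ settings $a'$ for this $D$. By \eqref{eq:large}, all proper sets $D$ together contribute at most $\frac12$.

Since $2+e^2+\frac12<10$, Lemma~\ref{lem:collision} proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:complete}}\label{app:complete}

We first show how to add points to a design.

\begin{lemma}\label{lem:extend}
Let $g$ depend on all its bits. Consider a design on $E$ that realizes a set $\Y$ of labelings, and let $E'$ be disjoint from $E$.
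\begin{enumerate}
\item For any $j$ and any non-empty $\Z\subseteq\bits^{E'}$, one can realize $\Y\times\Z$ on $E\cup E'$ by multiplying $|F_j|$ by $|\Z|$ and keeping the other pool sizes.
\item If the design has cost $c$ and pools of size at most $q$, one can realize $\Y\times\bits^{E'}$ with a design of size at most $N\max\{q,\,2(2^{|E'|}c)^{1/N}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are bits $b_i$ for $i\ne j$, and a bit $b$, such that fixing $x_i=b_i$ turns $g$ into $x_j\oplus b$. Extend each column of $F_i$ by the constant $b_i$ on $E'$. Replace each column of $F_j$ by its $|\Z|$ extensions by the vectors $z\oplus b$, for $z\in\Z$. As thresholds lie in $(0,1)$, an entry $0$ or $1$ always produces that same bit. This proves the first claim.

For the second, add the points of $E'$ one at a time, each time doubling a smallest pool. The final cost is $2^{|E'|}c$. A pool that is never doubled has size at most $q$. Any other pool was a smallest one just before its last doubling, when its size was at most $(2^{|E'|}c)^{1/N}$.
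\end{proof}

\subsection{Proof of part 1}

Put $\Lambda=(2^m/m^\kappa)^{1/N}\ge2^{m/N}/m$. The \emph{empty design} has no points and one column in each pool. Applying Lemma~\ref{lem:extend} to it gives a complete design on $m$ points of size at most
\begin{equation}\label{eq:trivial}
2N\,2^{m/N}.
\end{equation}
If $m<A^{30}$, this is at most $2Nm\Lambda\le A^{32}\Lambda$, and we are done.

Assume now that $m\ge A^{30}$, so that $m\ge2^{30}$ and $N\le A\le m^{1/30}$. Let $J=\ceil{40N\ln m}$. These bounds imply
\[
m\ge8ANJ^2\qquad\text{and}\qquad(J+1)\,2^{m/(2N)}\le\Lambda .
\]
For $s\in[J]$, let $M_s=\floor{m/(4Ns^2)}$. Then $M_s\ge m/(8Ns^2)\ge A$ and $\sum_sM_s\le m/(2N)$. Choose disjoint blocks $E_1,\dots,E_J$ of these sizes among the $m$ points.

On $E_s$, take the design given by the hypothesis, and let $\Y_s$ be a set of exactly $\ceil{2^{M_s}/40}$ labelings that it realizes. By keeping only the columns of one setting for each of these labelings, we may assume that its pools have size at most $2^{M_s}$. Also let $E_{J+1}=\varnothing$ carry the empty design, with $\Y_{J+1}$ consisting of the empty labeling.

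The \emph{type} of a labeling $y$ of the $m$ points is the least $s\in[J+1]$ such that $y|_{E_s}\in\Y_s$. We build one design for each type $s$. Start from the design on $E_s$. Extend it to $E_1\cup\dots\cup E_{s-1}$ by the first part of Lemma~\ref{lem:extend}, with
\[
\Z=\prod_{t<s}\big(\bits^{E_t}\setminus\Y_t\big),\qquad 1\le|\Z|\le e^{-(s-1)/40}\,2^{M_1+\dots+M_{s-1}} .
\]
All pools now have size at most $2^{m/(2N)}$. Add the remaining points by the second part of the lemma. The resulting design realizes all labelings of type $s$, and if $c_s$ is its cost, its size is at most $N(2^{m/(2N)}+2c_s^{1/N})$.

For $s\le J$, we have $c_s\le A^Ne^{-(s-1)/40}\,2^m/M_s^\kappa$, and therefore
\[
c_s^{1/N}\le8ANs^2\xi^{s-1}\Lambda,\qquad\text{where }\xi=e^{-1/(40N)} .
\]
For the last type, $c_{J+1}\le e^{-J/40}2^m\le2^m/m^N\le\Lambda^N$.

Merging the $J+1$ designs pool by pool gives a complete design. Since $\sum_{s\ge1}s^2\xi^{s-1}=(1+\xi)/(1-\xi)^3\le2(41N)^3$, its size is at most
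\[
N\big(3+32\cdot41^3AN^4\big)\Lambda\le2^{22}A^6\Lambda\le A^{32}\Lambda .
\]

\subsection{Proof of part 2}

If $m\ge\lambda$, then $\log(A^{32}\Lambda)\le32\log A+(m-\kappa\log\lambda)/N\le\lambda$, and part 1 applies. Suppose that $1\le m<\lambda$. The assumed bound on $m$ forces $2\lambda\ge32\log A$, so $\ell\ge A^{16}\ge(2N)^2$. The size \eqref{eq:trivial} is then at most $2N\sqrt\ell\le\ell$. \qed

\section{Proof of Theorem~\ref{thm:trees}}\label{app:trees}

\subsection{The upper bound}

Suppose that $T$ shatters $m$ examples. We may assume that $x=m/N\ge1$. Call a labeling \emph{balanced} if it has $\floor{m/2}$ ones, and fix a node $j_0$ whose children are both leaves. For a member of $T$, record:
\begin{itemize}
\item the leaf labels, and the feature and sign of every rule;
\item the number of examples that reach $j_0$, and the number that reach each of the $N-1$ leaves not below $j_0$.
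\end{itemize}
These counts determine how many examples reach each node. Given the examples at a node, together with its feature and sign, the subsets that it can send to the right are nested, and so are determined by their sizes. Working down from the root, the record therefore determines which examples reach $j_0$ and the labels of all the others.

As the threshold of $j_0$ varies, the resulting sets of positive examples are nested. Hence each record corresponds to at most one balanced labeling, and
\[
\frac{2^m}{2\sqrt m}\le\binom m{\floor{m/2}}\le2^{N+1}(2\ell)^N\binom{m+N-1}{N-1}\le2\,(4\ell)^N\,\frac{(2ex)^N}{x}.
\]
The last step uses $\binom{m+N-1}{N-1}=\frac N{m+N}\binom{m+N}N$. Since $4\sqrt N\le4^N$, we get $2^{Nx}\le(32e\ell)^Nx^{N-1/2}$, and thus
\[
x\le\lambda+6.5+\big(1-\tfrac1{2N}\big)\log x .
\]
Using $\log x\le(x+1)/2$ gives $x\le2\lambda+14\le16\lambda$. Substituting this back yields $m\le V(N,\ell)+11N$.

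\subsection{The lower bound for small trees}

For $N=1$, the integer $d=\floor{V(1,\ell)}$ is at least $\lambda/2$, so $\binom d{\floor{d/2}}\le2^d/\sqrt d\le2\ell$. The stump formula of \citet{llm20}, stated in the introduction, gives $\vcdim T\ge V(1,\ell)-1$.

\begin{lemma}\label{lem:treelinked}
If $T$ has $N\ge2$ nodes, then $g_T$ is $(N+2)^{-3}$-linked.
\end{lemma}

\begin{proof}
Spread a mass of $\frac12$ evenly over the leaves of each label. Every leaf receives at least $1/(N+2)$. Let the mass of a node be the total mass of the leaves below it, and let $\theta^*_j$ be the mass of the left child of $j$ divided by the mass of $j$. With the bits $X^{\theta^*}$, the probability of travelling from a vertex to a given descendant is the ratio of their masses, which is at least $1/(N+2)$. In particular, $Y^{\theta^*}$ is balanced, and both $\theta^*_j$ and $1-\theta^*_j$ are at least $1/(N+2)$.

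Let node $k$ be a child of node $j$. Consider the three events that the bits lead from the root to $j$, from the left child of $k$ to leaf $k-1$, and from the right child of $k$ to leaf $k$. They involve disjoint sets of bits other than $j$ and $k$, so they hold together with probability at least $(N+2)^{-3}$. When they hold, the output depends on bit $k$ if bit $j$ points toward $k$, and does not otherwise. It therefore depends on both bits. Thus every node is adjacent to its parent, and the graph is connected.
\end{proof}

Apply Propositions~\ref{prop:partial} and~\ref{prop:complete} with $\kappa=N-\frac12$ and $A=(N+2)^{300}$. For $N\ge2$, they give $g_T$ a complete design of size at most $\ell$ on at least
\begin{equation}\label{eq:small}
V(N,\ell)-10^4N\log(N+2)
\end{equation}
points, whenever this number is positive.

\subsection{The lower bound for large trees}\label{app:glue}

Let $I=\{a,\dots,b\}\subseteq[N]$. Force the nodes $i<a$ to the right and the nodes $i>b$ to the left, discard the subtrees that they no longer use, and contract the forced nodes. This discards no node of $I$ and none of the leaves $a-1,\dots,b$. What remains is a tree $T_I$ with node set $I$, and hence with exactly these $|I|+1$ leaves, in their original order. Their labels alternate, so the corresponding restriction of $g_T$ is $g_{T_I}$ or $1-g_{T_I}$. These two functions have the same complete designs.

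\begin{lemma}\label{lem:glue}
Partition $[N]$ into intervals. Suppose that for each interval $I$, either $m_I=0$ or $g_{T_I}$ has a complete design of size at most $\ell$ on $m_I$ points. Then $\vcdim T\ge\sum_Im_I$.
\end{lemma}

\begin{proof}
Take disjoint sets of points for the intervals. For $I=\{a,\dots,b\}$, index its pools by the nodes $j\in I$, and assign its columns to distinct features. On a point $v$ of this interval, the feature assigned to a column $u$ of $F_j$ takes the value $2j+u(v)$, and any unassigned feature takes the value $2a$. All coordinates of $v$ then lie in $[2a,2b+1]$.

Given a labeling of all the points, choose for each interval a setting at which the corresponding restriction of $g_T$ produces the required labels. At node $j$, test whether the feature of the chosen column exceeds $2j+\theta_j$. If the interval of $j$ has no points, use any feature and $\theta_j=\frac12$. On a point of $I$, nodes $i<a$ output $1$, nodes $i>b$ output $0$, and the nodes of $I$ output the bits of their setting. The point thus receives the required label.
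\end{proof}

Let $K=2+\floor{\log\lambda}$. If $2\le N<2K$, then $N+2\le2\log\lambda+5$, and \eqref{eq:small} is already a bound of the claimed form. If $N\ge2K$, partition $[N]$ into intervals with $K\le|I|<2K$. Since $\frac12\log\lambda\le|I|$, the bound \eqref{eq:small} allows us to take
\[
m_I\ge|I|\big(\lambda+\log\lambda-1-10^4\log(2K+1)\big).
\]
Lemma~\ref{lem:glue} gives $\vcdim T\ge N\lambda+N\log\lambda-O(N\log K)$, which completes the proof of the theorem. \qed

\medskip
For the remark that follows Theorem~\ref{thm:trees}, use intervals of length one. By the theorems of Sperner and Dilworth, the subsets of $[d_1]$ can be covered by $\binom{d_1}{\floor{d_1/2}}\le\ell$ chains. The sets of a chain are all of the form $\{v:u(v)>\theta\}$ for a single column $u$. This is a complete design for one rule, so Lemma~\ref{lem:glue} gives $\vcdim T\ge Nd_1$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

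\subsection{The upper bounds}

Suppose that $\C$ shatters $m$ examples. Rules induce at most $2\ell(m+1)$ labelings on them, so $2^m\le|\mathcal G|\,(2\ell(m+1))^N$. Since $|\mathcal G|\le2^{2^N}$, this gives $m=O_N(\lambda)$, and then $m\le N\lambda+N\log\lambda+O_N(1)$.

If $g$ is unate in bit $j$, fix the other rules, as well as the feature and sign of rule $j$. As its threshold varies, the sets of positive examples are nested. If every $g\in\mathcal G$ has such a bit, it follows that
\[
\frac{2^m}{2\sqrt m}\le\binom m{\floor{m/2}}\le|\mathcal G|\,(2\ell)^N(m+1)^{N-1},
\]
and so $m\le V(N,\ell)+O_N(1)$.

\subsection{The lower bound}

We show that every $g$ that depends on all its $N\ge2$ bits is $\gamma$-linked for some $\gamma>0$. There are finitely many such $g$ for each $N$, so Propositions~\ref{prop:partial} and~\ref{prop:complete}, with $\kappa=N-\frac12$ and $A=\gamma^{-100}$, then give the bound.

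On $(0,1)^N$, the continuous function $\Pr(Y^\theta=1)$ comes arbitrarily close to both $0$ and $1$, so it equals $\frac12$ at some $\theta^*$. Every value of $X^{\theta^*}$ has positive probability. For small enough $\gamma$, two indices are therefore adjacent as soon as some restriction of $g$ to these two bits depends on both.

Suppose that no edge leaves a proper set $D$. For $j\in D$, the change in $g$ caused by raising bit $j$ then does not depend on any bit outside $D$. Hence $g(x)=g_1(x_D)+g_2(x_{\bar D})$ for real-valued functions $g_1$ and $g_2$. Neither is constant, so $g$ takes at least three values, a contradiction.

\subsection{The parity function}

It suffices to verify the hypothesis of Proposition~\ref{prop:complete} with $\kappa=N$ and some $A$ depending only on $N$. Let $M$ be large in terms of $N$, and split the points into groups $G_1,\dots,G_N$ whose sizes differ by at most one. Each rule takes its threshold among $n=\floor{M/(4N^2)}$ values in $[\frac14,\frac34]$, spaced by $\delta=2N^2/M$.

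Each pool has $q=\ceil{2^{M/N}/n}$ columns with independent entries. In pool $j$, the entries are uniform on $[0,1]$ at the points of $G_j$, and uniform on $\bits$ elsewhere. The number of settings is $P=(qn)^N\in[2^M,2^{M+1}]$, and the cost is $P/n^N=O_N(2^M/M^N)$.

Declare every setting good. Fix $a$, and group the settings $a'$ by the set $D$ of pools in which they select a different column.
\begin{itemize}
\item If $D=\varnothing$ and $\theta'=\theta+\delta z$, a point of $G_j$ changes label with probability $\delta|z_j|$. As $|G_j|\ge M/(2N)$, the collision probability is at most $e^{-N\|z\|_1}$. By \eqref{eq:lattice}, these settings contribute at most $2$.
\item If $|D|\ge2$, the parity at every point includes a new uniform bit. The collision probability is $2^{-M}$, and these settings contribute at most $2$.
\item If $D=\{j\}$, the labels agree with probability $\frac12$ outside $G_j$ and at most $\frac34$ on $G_j$. Over all $j$, these settings contribute at most $Nqn^N2^{-M}(3/2)^{M/N+1}$. This is $O_N\big(M^N(3^{1/N}/2)^M\big)$, which is below $1$ for large $M$ because $N\ge2$.
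\end{itemize}
By Lemma~\ref{lem:collision}, some outcome realizes at least $2^M/40$ labelings. Proposition~\ref{prop:complete} then gives $\vcdim\C\ge N\lambda+N\log\lambda-O_N(1)$. \qed

\end{document}
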